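# The exact worst-case bound of the gradient method has no closed form for four or more arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact worst-case objective accuracy of $N$ gradient steps with fixed but arbitrary step sizes, on smooth convex functions in arbitrary dimension. Daccache asked for a formula for this bound and sought it as a maximum of rational functions. We prove that for every $N\ge4$ no finite formula made of arithmetic operations, radicals and case distinctions gives the bound, even for normalized steps in $(1,2)$. For the steps $(2,2,2,1)$, the bound is a root of an explicit polynomial with Galois group $S_7$.

The proof solves the performance estimation problem exactly on open sets of step sizes near one explicit schedule. Let $1\le m<N$, with $m\le3$ or $m\le N-CN^{1/3}$ for an absolute constant $C$. In the regime of $m$ big steps followed by small ones, the bound is given there by a chain of $m$ quadratic equations. It is an algebraic function of degree exactly $2^m-1$, and its Galois group contains $\mathrm{GL}_m(\mathbb F_2)$.

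## 1 Introduction

The performance estimation framework [DT14, THG17] computes the worst case of a first-order method by semidefinite programming. The usual next step is to guess a formula from the numerical output and prove it. This work asks whether such a formula exists for the gradient method
$$x_i=x_{i-1}-\frac{h_i}{L}\nabla f(x_{i-1}),\qquad i=1,\dots,N. \tag{GM}$$
Its exact worst-case bound is
$$\tau_N(h)=\sup\frac{2\,(f(x_N)-f(x_*))}{L\|x_0-x_*\|^2}.$$
The supremum runs over all dimensions, all $L$-smooth convex $f$ with a minimizer $x_*$, and all $x_0\neq x_*$.

For constant steps $h\in(0,2)$, the bound is $\max\{(1+2Nh)^{-1},(1-h)^{2N}\}$. This was conjectured in [DT14] and proved in [Kim24]. For variable steps, Daccache [Dac19] conjectured a maximum of four rational functions when $N=2$, with one regime for each way of labelling the steps small (S) or big (B). For $N=3$ he fitted seven rational functions but could not identify the regime (B,B,S). He conjectured $2^N$ pieces in general and left their identification open. Eloi [Elo22] studied the functions that reach the conjectured bounds.

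Since then, the value $\tau_N=(1+2\sum_ih_i)^{-1}$ has been established for all $h\in[0,3/2]^N$ [GS26] and for recursively built schedules [TV23, GSW25, ZJ26]. The best rate achievable by choosing the steps is also known up to a constant [AP25, JH26]. Exact bounds for arbitrary schedules remain available only in special cases; see the review in [MC26].

We show that the general formula does not exist in radicals when $N\ge 4$. We also determine what replaces it near one schedule, in a family of regimes that starts with (B,B,S). These regimes have algebraic degree as large as $2^{N-O(N^{1/3})}$.

Galois theory has been used to exclude closed forms in optimization at least since [Baj88], and generic semidefinite programs have high algebraic degree [NRS10]. The generic theory does not apply to (GM), whose program has only $N$ parameters and a rational value on large regions. The closest result we know is that of Pokutta and Stellato [PS26]. They exhibit a condition number at which the asymptotic rate of Nesterov's method is not expressible by radicals. Our results concern the gradient method, every finite horizon $N\ge4$, and open sets of step sizes.

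The paper has three parts:

- Sections 2 and 3 recall convex interpolation and reduce the search for matching upper and lower bounds to a chain of quadratic forms in two variables.
- Section 4 identifies the bounds, first for four steps and then for $N$ steps, and draws the consequences for closed forms.
- Section 5 gives the proofs, and Section 6 concludes.

## 2 Convex interpolation

By scaling and translation we take $L=1$, $x_*=0$ and $f(x_*)=0$. We use the following result.

**Theorem 2.1** ([THG17]). *A finite family $(x_i,g_i,f_i)$ consists of points, gradients and values of a $1$-smooth convex function on $\mathbb R^d$ if and only if, for all $i,j$,*
$$I(i,j):\qquad f_i-f_j+\langle g_i,x_j-x_i\rangle+\tfrac12\|g_i-g_j\|^2\le0 .$$

**Notations 2.2.** We give the minimizer the index $-1$, so $x_{-1}=g_{-1}=0$ and $f_{-1}=0$. Put
$$y_i=x_i-g_i,\qquad s_i=\langle g_i,x_i\rangle-\tfrac12\|g_i\|^2-f_i,$$
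$$\Phi_{ij}=\langle y_i,g_i-g_j\rangle,\qquad Q_{ij}=\Phi_{ij}+s_j-s_i .$$

Expanding shows that $I(j,i)$ is the inequality $Q_{ij}\ge0$. In particular $Q_{-1,j}=s_j\ge0$. The performance criterion becomes
$$2f_N=F-2s_N,\qquad\text{where } F=2\langle g_N,x_N\rangle-\|g_N\|^2 .$$

## 3 Performance estimation problem

For $0\le k\le N$ define
$$\pi_k=\prod_{i\le k}(1-h_i),\qquad T_k=1+2\sum_{i>k}h_i,\qquad \beta_k=\frac{\pi_k^2}{T_k},$$
and set $\pi_{-1}=0$. The function $\beta_k$ is the candidate of [Dac19, (4.40)] for $k$ big steps followed by small ones. In this section we assume $\pi_k\ne\pi_{k-1}$ for $0\le k\le N$.

### 3.1 A chain of planes

Consider the space $\mathbb R^{N+2}$ of scalar trajectories $(x_0,g_0,\dots,g_N)$. By (GM), $x_i$ and $y_i$ are linear forms on it, while $\Phi_{ij}$ and $F$ are quadratic forms. On a trajectory in $\mathbb R^d$, a quadratic form is evaluated by summing over the $d$ coordinates.

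For $-1\le k\le N$, let $v_k$ be the trajectory with $x_0=1$ and $g_i=\pi_{\min(i,k)}$. On $\sum_lz_lv_l$ we have
$$x_0=\sum_lz_l,\qquad g_k-g_{k-1}=(\pi_k-\pi_{k-1})\sum_{l\ge k}z_l. \tag{3.1}$$
Hence the $v_k$ form a basis.

For $0\le k\le N$, the plane $\Pi_k=\operatorname{span}(v_{k-1},v_k)$ consists of the trajectories
$$x_0=\xi,\qquad g_i=\pi_i\xi\ \ (i<k),\qquad g_i=\gamma\ \ (i\ge k).$$
They follow the quadratic $x^2/2$ for $k$ steps and then keep a constant gradient. On $\Pi_k$ we have $F=2\pi_k\xi\gamma-T_k\gamma^2$ and
$$\Phi_{ij}=\begin{cases}\Big(\pi_k\xi-\big(1+\tfrac{T_k-T_i}2\big)\gamma\Big)(\gamma-\pi_j\xi)&\text{if } j<k\le i,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{3.2}$$

**Lemma 3.1.** *The forms $\Phi_{ij}$ with $0\le i<j\le N$ are a basis of the quadratic forms that vanish on all the planes $\Pi_k$.*

*Proof.* This space has the basis $\{z_kz_l:l\ge k+2\}$, of size $N(N+1)/2$. By (3.1), the forms $g_i-g_j$ with $j>i$ span the same space as the $z_l$ with $l>i$. Moreover $y_i(v_k)=0$ for $k\ge i$, and $y_i(v_{i-1})=\pi_i-\pi_{i-1}\ne0$. By induction on $i$, every $z_{i-1}z_l$ with $l>i$ lies in the span of the $\Phi_{ij}$. A dimension count concludes. □

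### 3.2 Upper bounds

Choose numbers $\tau,\rho_2,\dots,\rho_N$, set $\rho_0=\rho_1=\rho_{N+1}=0$, and let
$$W=\tau x_0^2-F-\sum_{k=2}^N\rho_k\Phi_{k,k-2}.$$
By (3.2), its restriction to $\Pi_k$ is $q_k=A_k\xi^2-B_k\xi\gamma+C_k\gamma^2$, where
$$\begin{aligned}
A_k&=\tau+\pi_k\pi_{k-2}\,\rho_k+\pi_k\pi_{k-1}\,\rho_{k+1},\\
B_k&=2\pi_k+(\pi_k+\pi_{k-2})\rho_k+\big(\pi_k+(1+h_{k+1})\pi_{k-1}\big)\rho_{k+1},\\
C_k&=T_k+\rho_k+(1+h_{k+1})\rho_{k+1}.
\end{aligned}$$
Let $(W_{kl})$ be the symmetric matrix of $W$ in the basis $(v_k)$. When $W_{00},\dots,W_{N-1,N-1}>0$, define a form $S$ by
$$S_{kk}=W_{kk},\qquad S_{kl}=S_{lk}=W_{k,k+1}\prod_{k<j<l}\frac{W_{j,j+1}}{W_{jj}}\quad(k<l). \tag{3.3}$$
This is the classical completion of a tridiagonal matrix [DG81]. The form $W-S$ vanishes on every $\Pi_k$, so Lemma 3.1 gives unique multipliers with
$$W-S=\sum_{0\le i<j\le N}\lambda_{ij}\Phi_{ij}. \tag{3.4}$$
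Set also $\lambda_{k,k-2}=\rho_k$ for $k\ge2$, and let all other $\lambda_{ij}$ be zero. Finally put
$$u_i=2\cdot\mathbf 1_{i=N}+\sum_j(\lambda_{ij}-\lambda_{ji}),\qquad 0\le i\le N.$$

**Proposition 3.2.** *Suppose that all $q_k$ are positive semidefinite and that $W_{00},\dots,W_{N-1,N-1}>0$. Then $S$ is positive semidefinite and*
$$\tau\|x_0\|^2-2f_N=S+\sum_{i,j}\lambda_{ij}Q_{ij}+\sum_iu_is_i. \tag{3.5}$$
*If moreover all $\lambda_{ij}$ and $u_i$ are nonnegative, then $\tau_N(h)\le\tau$.*

*Proof.* Take a vector $\zeta_0$ of squared norm $W_{00}$. For $l\ge1$, let $\zeta_l$ be $(W_{l-1,l}/W_{l-1,l-1})\zeta_{l-1}$ plus a new orthogonal vector of squared norm $W_{ll}-W_{l-1,l}^2/W_{l-1,l-1}$. This number is nonnegative because $q_l\succeq0$. Build $\zeta_{-1}$ from $\zeta_0$ in the same way. Then $S$ is the Gram matrix of the $\zeta_l$.

Identity (3.5) is (3.4) rewritten with $\Phi_{ij}=Q_{ij}+s_i-s_j$. The last claim follows from Theorem 2.1. □

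### 3.3 Lower bounds

For $1\le m\le N-1$, consider the following system in the unknowns $\tau,\rho_2,\dots,\rho_m$:
$$\boxed{\,B_k^2=4A_kC_k\quad(k=1,\dots,m),\qquad \rho_1=\rho_{m+1}=0.\,} \tag{$E_m$}$$
When $C_k>0$, the minimum of $q_k(1,\gamma)$ is $e_k=A_k-B_k^2/(4C_k)$. It is attained at the trajectory $n_k\in\Pi_k$ with $(\xi,\gamma)=(1,B_k/(2C_k))$.

**Proposition 3.3.** *Take a real solution of $(E_m)$ with $C_1,\dots,C_m>0$. Suppose that $\omega_1,\dots,\omega_m\ge0$ sum to one and that*
$$\sum_{k=1}^m\omega_k\Phi_{ij}(n_k)\ge0\qquad(-1\le j<i\le N), \tag{3.6}$$
*with equality for $(i,j)=(k,k-2)$, $2\le k\le m$. Then $\tau_N(h)\ge\tau$.*

*Proof.* Take the trajectory in $\mathbb R^m$ whose $k$-th coordinate is $\sqrt{\omega_k}\,n_k$, and choose the $f_i$ so that all $s_i=0$. Then $Q_{ij}=0$ for $i<j$ by (3.2), and $Q_{ij}\ge0$ for $j<i$ by (3.6). Theorem 2.1 provides a function that generates this trajectory. We have $\|x_0\|=1$ and $0=\sum_k\omega_kq_k(n_k)=\tau-2f_N$. □

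## 4 Identification of worst-case bounds

### 4.1 Four steps of GM

For the steps $(2,2,2,1)$, the rational candidate is $\beta_3=1/3$. The true value is smaller.

**Theorem 4.1.** *The number $\tau_4(2,2,2,1)=0.219293\ldots$ is the smallest real root of*
$$P(\tau)=17\tau^7-133\tau^6-227\tau^5+1519\tau^4+995\tau^3-8095\tau^2+7599\tau-1291 .$$
*The Galois group of $P$ over $\mathbb Q$ is $S_7$. Hence this number cannot be expressed by radicals.*

### 4.2 N steps of GM

We work near the schedule $h^*\in(1,2)^N$ at which $\beta_0=\dots=\beta_N$. It is defined backwards by
$$T_N=1,\qquad (T_{k-1}-2)^2=T_{k-1}T_k\ \text{ with } T_{k-1}>2,\qquad h^*_k=2-\frac2{T_{k-1}} .$$
Thus $h^*=(\dots,1.8199,\sqrt3,3/2)$. For $N=2$ it is one of the two triple points computed in [Dac19]. For general $N$, this schedule and the value $\tau_N(h^*)=\beta_0(h^*)$ are due to [GSW25].

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $N\ge2$ there is an open neighbourhood $U\subset(1,2)^N$ of $h^*$ on which each system $(E_m)$, $1\le m\le N-1$, has a unique solution close to $(\beta_0(h^*),0,\dots,0)$. This solution is analytic in $h$. Denote its $\tau$-component by $b_m$, and put $b_0=\beta_0$ and $b_N=\beta_N$. Then:*

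1. *$\tau_N\le\max(b_0,\dots,b_N)$ on $U$.*
2. *Each set $\Omega_m=\{h\in U:b_m>b_k\text{ for all }k\ne m\}$ is open and has $h^*$ in its closure.*
3. *Let $1\le m\le N-1$, with $m\le3$ or $m\le N-CN^{1/3}$. Then $\tau_N\ge b_m$ on $U$, and therefore*
$$\tau_N=b_m\quad\text{on }\Omega_m .$$
*For $h\in\Omega_m$, the vectors $x_0-x_*,g_0,\dots,g_N$ of every worst-case instance span a space of dimension exactly $m$.*

We call $\Omega_m$ the regime of $m$ big steps followed by $N-m$ small ones. The values $b_0$ and $b_N$ are attained by the usual Huber and quadratic functions. So for $N\le4$ we have $\tau_N=\max_mb_m$ on all of $U$.

**Example 4.3.** For three steps close to $h^*$, we get $\tau_3=\max(\beta_0,\beta_1,b_2,\beta_3)$. The function $b_2$ describes the regime (B,B,S) there. With $a=h_1-1$ and $p=(h_1-1)(h_2-1)$, it is obtained by eliminating $\rho$ from
$$4(\tau-a\rho)\big(T_1+(1+h_2)\rho\big)=\big(2a-(1+h_2-a)\rho\big)^2,$$
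$$4(\tau+p\rho)(T_2+\rho)=\big(2p+(1+p)\rho\big)^2.$$

### 4.3 Algebraic degree and closed forms

**Theorem 4.4.** *For $2\le m\le N-1$, the function $b_m$ is algebraic of degree exactly $2^m-1$ over $\mathbb C(h_1,\dots,h_N)$. The Galois group of its minimal polynomial contains $\mathrm{GL}_m(\mathbb F_2)$, acting on the roots as on the nonzero vectors of $\mathbb F_2^m$.*

For $m=1$, the function $b_1=\beta_1$ is rational.

**Definition 4.5.** A function $b$ on a set $D\subset\mathbb R^n$ has a *closed form* if $R(h,b(h))=0$ on $D$ for some nonzero $R\in\mathbb C[h,\tau]$ that is solvable by radicals over $\mathbb C(h)$.

This covers every finite expression built from arbitrary constants, arithmetic operations, radicals, maxima, minima and case distinctions. Indeed, one can multiply the polynomials of its finitely many branches.

**Corollary 4.6.** *Let $D$ be any neighbourhood of $h^*$, for instance $(1,2)^N$.*

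1. *For $N\ge3$, $\tau_N$ is not a maximum of finitely many rational functions on $D$.*
2. *For $N\ge4$, $\tau_N$ has no closed form on $D$.*
3. *Every nonzero polynomial that vanishes on the graph of $\tau_N$ over $D$ has degree at least $2^{\lfloor N-CN^{1/3}\rfloor}-1$ in $\tau$.*
4. *Let $\tau_N(h,\kappa)$ be the bound over $L$-smooth, $\kappa L$-strongly convex functions. For $N\ge4$ and $0<\kappa_0<1$, it has no closed form as a function of $(h,\kappa)\in D\times(0,\kappa_0)$.*

*Proof.* Let $m$ be as in Theorem 4.2(3). A polynomial that vanishes on the graph of $\tau_N$ vanishes at $b_m$ on a nonempty open set. It is therefore divisible by the minimal polynomial of $b_m$. Taking $m=2$ gives (1). Taking $m=3$ gives (2), because $\mathrm{GL}_3(\mathbb F_2)$ is not solvable. The largest allowed $m$ gives (3).

For (4), we have $\tau_N(h,\kappa)\le\tau_N(h)$. Replacing $f$ by $(1-\kappa)f+\kappa\|\cdot\|^2/2$ shows that $\tau_N(h,\kappa)\to\tau_N(h)$ as $\kappa\to0$. Suppose that $R(h,\kappa,\tau)$ gives a closed form. After division by a power of $\kappa$, the polynomial $R(h,0,\tau)$ is nonzero and vanishes on the graph of $\tau_N$.

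Extend the $\kappa$-adic valuation to the splitting field of $R$. Then $R(h,0,\cdot)$ splits in the residue field. The Galois group of that field over $\mathbb C(h)$ is a quotient of a subgroup of a solvable group. This contradicts (2). □

In particular, Conjecture 4.5 of [Dac19] cannot hold with rational pieces, the type postulated for two steps in Assumption 4.1 of that work.

## 5 Proofs for worst-case bounds

### 5.1 Four steps of GM

*Proof of Theorem 4.1.* **The polynomial.** The signs of $P$ at $0,1,\frac32,2,3,+\infty$ alternate. By Descartes' rule, $P$ has exactly five positive roots, and the smallest is the only one in $(0,1)$. There is no negative root, because
$$-P(-s)=s^3(17s^4-227s^2+995)+s^2(133s^4-1519s^2+8095)+7599s+1291,$$
and both brackets have negative discriminant as quadratics in $s^2$. So complex conjugation is a transposition of the roots.

Next,
$$2^{-14}P(3+4w)=17w^7+56w^6+37w^5-59w^4-97w^3-52w^2-12w-1 .$$
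Modulo 2 this is $w^7+w^5+w^4+w^3+1$. It has no root and is not divisible by $w^2+w+1$, $w^3+w+1$ or $w^3+w^2+1$. Hence $P$ is irreducible. A transitive group of prime degree that contains a transposition is symmetric, so the group is $S_7$.

**The system $(E_3)$.** Here $(\pi_0,\dots,\pi_4)=(1,-1,1,-1,0)$ and $(T_0,\dots,T_4)=(15,11,7,3,1)$. The equations are
$$(1+\rho_k-\rho_{k+1})^2=(\tau+\rho_k-\rho_{k+1})(T_k+\rho_k+3\rho_{k+1}),\qquad k=1,2,3.$$
Those for $k=3$ and $k=2$ give
$$\rho_3=\frac{1-3\tau}{1+\tau},\qquad \rho_2=\frac{2(\tau^3+7\tau^2-21\tau+5)}{(1+\tau)(3-\tau)^2}.$$
The one for $k=1$ is $4\rho_2^2+(9-3\tau)\rho_2+1-11\tau=0$. Clearing denominators turns it into $P(\tau)=0$.

Let $\tau$ be the smallest root. A sign check gives $0.219293<\tau<0.219294$, so $\rho_2\approx0.15741$ and $\rho_3\approx0.28059$. All the equalities needed below hold exactly by construction. Decimals serve only to check strict inequalities.

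**Upper bound.** We have $e_1=e_2=e_3=0$, $e_0=\tau-\frac1{15}>0$ and $e_4=\tau>0$. So every $q_k$ is positive semidefinite. The upper triangle of $(W_{kl}-\tau)_{-1\le k,l\le4}$ is
$$\begin{pmatrix}
0&-1&1+\rho_2&-1-\rho_3&1&0\\
&13&-11-4\rho_2&9+6\rho_3&-7&0\\
&&9+4\rho_2&-7-4\rho_3&5&0\\
&&&5+4\rho_3&-3&0\\
&&&&1&0\\
&&&&&0\end{pmatrix}.$$
For $l\ge k+2$, equation (3.4) reads
$$2(W_{kl}-S_{kl})=\sum_{i<j}\lambda_{ij}\,y_i(v_k)\,(g_i-g_j)(v_l).$$
Solving it successively for $k=2,1,0,-1$ gives the following values, to within $10^{-3}$.

| $i$ | $\lambda_{i1}$ | $\lambda_{i2}$ | $\lambda_{i3}$ | $\lambda_{i4}$ | $u_i$ |
|---|---|---|---|---|---|
| 0 | 0.353 | 0.227 | 0.062 | 0.062 | 0.545 |
| 1 | | 0.371 | 0.392 | 0.111 | 0.240 |
| 2 | | | 0.158 | 0.719 | 0.437 |
| 3 | | | | 0.719 | 0.389 |
| 4 | | | | | 0.389 |

All are positive, so Proposition 3.2 applies.

**Lower bound.** The trajectories $n_1,n_2,n_3$ have $\gamma\approx-0.0734,\ 0.1096,\ -0.3904$. The two equalities in (3.6) give $\omega\approx(0.2398,0.2531,0.5071)$.

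By (3.2), $\Phi_{ij}(n_k)$ can be negative only for $(j,k)=(0,2)$ or $(1,3)$. It remains to check (3.6) for $(i,j)=(3,0),(4,0),(4,1)$. The sums are approximately $0.44$, $0.17$ and $0.09$, so Proposition 3.3 applies. □

### 5.2 N steps of GM

We call $(h,\tau,\rho)=(h^*,1/T_0,0)$ the *base point*. There, $\sigma_k:=\sqrt{T_0}\,\pi_k=(-1)^k\sqrt{T_k}$ for $k\ge0$, and $\sigma_{-1}=0$. Also $q_k=T_k(\gamma-\pi_k\xi/T_k)^2$, so (3.2) gives
$$\Phi_{ij}(n_k)=\frac{(T_k+T_i-2)(1-\sigma_j\sigma_k)}{2T_0T_k}\qquad(j<k\le i). \tag{5.1}$$
In particular, at and near the base point,
$$\Phi_{k+1,k-1}(n_k)>0\quad(1\le k<N),\qquad \Phi_{k,k-2}(n_k)<0\quad(2\le k<N). \tag{5.2}$$
The equalities in (3.6) therefore determine positive weights $\omega_1,\dots,\omega_m$ with sum one.

The multipliers in the first lemma have the same product form as those in [GS26].

**Lemma 5.1.** *At the base point, $W_{00},\dots,W_{N-1,N-1}$, all $\lambda_{ij}$ with $0\le i<j\le N$, and all $u_i$ are strictly positive.*

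*Proof.* For $0\le k<N$ we have $W_{kk}=\pi_k^2(T_k-1)^2/T_k>0$.

Put $\alpha_k=2/T_k\in(0,1)$ for $k<N$. Define
$$\bar g_N=g_N,\qquad \bar g_k=\alpha_kg_k+(1-\alpha_k)\bar g_{k+1},\qquad G_k=2\bar g_kx_k-T_k\bar g_k^2 .$$
Then $G_N=F$. Using $T_{k+1}=T_k(1-\alpha_k)^2$ and $h_{k+1}=2-\alpha_k$, an expansion gives $G_k-G_{k+1}=2\alpha_ky_k(g_k-\bar g_{k+1})$. Summing over $k$,
$$W=\frac{(x_0-T_0\bar g_0)^2}{T_0}+\sum_{k<N}2\alpha_k\,y_k(g_k-\bar g_{k+1}).$$
The first term has rank one and agrees with $W$ on every plane, so it is the form (3.3). Hence $\lambda_{kj}$ is $2\alpha_k$ times the positive weight of $g_j$ in $\bar g_{k+1}$.

Define $\bar s_k$ from the $s_i$ by the same averaging. Then
$$\sum_iu_is_i=2s_N+\sum_{k<N}2\alpha_k(s_k-\bar s_{k+1})=2\bar s_0,$$
so every $u_i$ is positive. □

The second lemma is more delicate, because the leading terms of the sums (3.6) cancel.

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. Let $1\le m<N$, with $m\le3$ or $m\le N-CN^{1/3}$. At the base point, (3.6) is strict whenever $j<m$ and $i\ge1$, except for the pairs $(k,k-2)$ with $2\le k\le m$.*

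*Proof.* The case $j=-1$ follows from (5.1), so let $j\ge0$. Put $\nu_k=\omega_k/T_k$. For $j\le\ell\le m$ with $\ell-j$ even, define
$$\Psi_j(\theta)=\sum_{k=j+1}^{\ell}\nu_k(T_k+\theta-2)(1-\sigma_j\sigma_k).$$
Given $(i,j)$, take the largest such $\ell\le\min(i,m)$. Up to a positive factor, the sum (3.6) equals $\Psi_j(T_i)$, plus one positive term if $\min(i,m)-j$ is odd. Since $T_i\le T_\ell$, it suffices to prove two facts:

- (a) If $\ell\ge j+2$, then $\Psi_j$ is strictly decreasing in $\theta$.
- (b) If $\ell\ge j+4$, then $\Psi_j(T_\ell)>0$.

For $\ell=j+2$ we have $\Psi_j(T_\ell)=0$ by the choice of the weights.

**An exact formula.** From $T_{k+1}=(T_k-2)^2/T_k$ we obtain
$$\sigma_k\sigma_{k+1}=2-T_k,\qquad \sigma_k\sigma_{k+2}-1=\frac{(T_k-1)(T_k-6)}{T_k-2},\qquad \frac{\sigma_k}{\sigma_{k+2}}-1=\frac{4(T_k-1)}{T_k(T_{k+1}-2)},$$
$$\big(T_k-T_{k+1},\ T_k+T_{k+1}-2,\ 2T_{k+1}-2\big)=\frac{2(T_k-1)}{T_k}\,\big(2,\ T_k-2,\ T_k-4\big).$$
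The equations for the weights become
$$\frac{\nu_{k+1}}{\nu_k}=\frac{(T_k-2)(T_{k-1}-2)}{(T_k-4)(T_{k-1}-6)}. \tag{5.3}$$
The first two terms of $\Psi_j(\theta)$ then sum to $(\sigma_j/\sigma_{j+2}-1)(T_{j+2}-\theta)K_{j+2}$, where
$$K_l=\nu_l\,\frac{T_{l-2}(T_{l-2}-6)}{2(T_{l-2}-2)} .$$
In the other terms, write
$$1-\sigma_j\sigma_k=\frac{\sigma_j}{\sigma_{j+2}}(1-\sigma_{j+2}\sigma_k)-\Big(\frac{\sigma_j}{\sigma_{j+2}}-1\Big).$$
This relates $\Psi_j$ to $\Psi_{j+2}$. Iterating until $\Psi_\ell=0$ gives
$$\frac{\Psi_j(\theta)}{\sqrt{T_j}}=\sum_{l=j+2,\,j+4,\dots,\ell}\big(T_l^{-1/2}-T_{l-2}^{-1/2}\big)\Delta_l(\theta), \tag{5.4}$$
$$\Delta_l(\theta)=(T_l-\theta)K_l-\sum_{k=l+1}^{\ell}\nu_k(T_k+\theta-2).$$
Each $\Delta_l$ is strictly decreasing, which proves (a). For $m\le3$, claim (b) is empty and we are done.

**Proof of (b).** Let $R=T_\ell$. Consecutive $T_k$ differ by a number in $[3,4)$. Hence $R\ge3(N-m)\ge3CN^{1/3}$ and $T_0\le5N$. All $O$-constants below are absolute, and $R$ is large when $C$ is.

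For $k<\ell$ put $J_k=\nu_{k+1}(T_k-4)/2$. Then $\nu_k(2T_k-2)=(T_{k-1}-T_k)J_{k-1}$, and (5.3) gives
$$\varepsilon_k:=J_k-J_{k-1}-\nu_k=\frac{2\nu_k(T_{k-1}-2)}{T_{k-1}(T_{k-1}-6)} .$$
Summation by parts yields, for $l<\ell$,
$$\Delta_l(R)=(T_l-R)(K_l-J_l)-\sum_{l<k<\ell}(T_k-R)\varepsilon_k. \tag{5.5}$$

Rescale so that $\nu_\ell=1$, and put $r_k=\sqrt{R/T_k}$. Both (5.3) and $(T_k/T_{k+1})^{3/2}$ equal $1+6/T_k+O(T_k^{-2})$, and $\sum_{k\le\ell}T_k^{-2}=O(1/R)$. The following relations therefore hold uniformly, each up to a factor $1+O(1/R)$:
$$\nu_k\simeq r_k^3,\qquad K_k-J_k\simeq r_k^3,\qquad \varepsilon_k\simeq\frac{2r_k^3}{T_k},\qquad r_k-r_{k-1}\simeq\frac{2r_k^3}{R}.$$
After division by $R$, the sum in (5.5) is thus, up to such a factor, a Riemann sum of mesh $O(1/R)$ for $\int_{r_l}^1(1-r^2)\,dr$. We obtain
$$\frac{\Delta_l(R)}R=G(r_l)+O\Big(\frac{1-r_l}R\Big),\qquad G(r)=\tfrac23(1-r)(2r^2+2r-1).$$

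If $r_j\ge\frac12$, then $G(r_l)\ge(1-r_l)/3$. So every $\Delta_l(R)$ with $l<\ell$ in (5.4) is positive, while $\Delta_\ell(R)=0$.

If $r_j<\frac12$, we read (5.4) as a second Riemann sum:
$$\frac{\Psi_j(R)}{\sqrt{RT_j}}=\int_{r_j}^1G(r)\,dr+O(1/R)=\frac{r_j(1-r_j)^2(r_j+2)}3+O(1/R)\ge\frac{r_j}6-O(1/R).$$
Since $Rr_j\ge\sqrt{R^3/T_0}\ge\sqrt{27C^3/5}$, this is positive for large $C$. □

*Proof of Theorem 4.2.* We shrink $U$ as needed.

**Construction of $b_m$.** At the base point all $e_k$ vanish, and
$$\partial_\tau e_k=1,\qquad \partial_{\rho_k}e_k=-\Phi_{k,k-2}(n_k),\qquad \partial_{\rho_{k+1}}e_k=-\Phi_{k+1,k-1}(n_k).$$
Start from $\hat\rho_1=0$. By (5.2) and the implicit function theorem, the equations $e_1=0,\dots,e_{N-1}=0$ successively define analytic functions $\hat\rho_2(\tau,h),\dots,\hat\rho_N(\tau,h)$. By induction, each has a positive derivative in $\tau$. Near the base point, $(E_m)$ reduces to $\hat\rho_{m+1}(\tau,h)=0$. This defines $b_m(h)$, and $\hat\rho_{m+1}(\tau,h)$ has the sign of $\tau-b_m(h)$.

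**Claim 1.** Take $\tau=\max_mb_m(h)$, $\rho_k=\hat\rho_k(\tau,h)\ge0$ for $k<N$, and $\rho_N=0$. Then:

- $e_0=\tau-b_0\ge0$ and $e_N=\tau-b_N\ge0$;
- $e_1=\dots=e_{N-2}=0$;
- $e_{N-1}\ge0$, since it decreases in $\rho_N$ and vanishes at $\hat\rho_N\ge0$.

The strict inequalities of Lemma 5.1 persist by continuity, so Proposition 3.2 applies.

**Claim 2.** Differentiate $e_1=\dots=e_m=0$ at $h^*$ and add the results with the weights $\omega_k$. The terms in $\nabla\rho_k$ cancel. Since $e_k=\tau-\beta_k$ when $\rho=0$, we get
$$\nabla b_m=\sum_{k=1}^m\omega_k\nabla\beta_k,\qquad \omega_m>0 .$$
The ratio $\beta_k/\beta_{k-1}=(h_k-1)^2T_{k-1}/T_k$ depends only on $h_k,\dots,h_N$ and has a positive derivative in $h_k$. So $\nabla\beta_0,\dots,\nabla\beta_N$ are affinely independent at $h^*$, and so are $\nabla b_0,\dots,\nabla b_N$. The differences $b_m-b_0$ are thus local coordinates centred at $h^*$, which gives the claim.

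**Claim 3.** Apply Proposition 3.3 to the solution of $(E_m)$. For $j\ge m$ or $i=0$, the sum (3.6) vanishes for every $h$. The required equalities hold by the choice of the weights. The other inequalities follow from Lemma 5.2 and continuity. Hence $\tau_N\ge b_m$ on $U$.

Now let $h\in\Omega_m$, use the multipliers of Claim 1, and take a worst-case instance. Every term of (3.5) vanishes, so $s_i=0$ and $\Phi_{ij}=0$ for $i<j$. By Lemma 3.1, the Gram matrix of $z_{-1},\dots,z_N$ is tridiagonal. Its bidiagonal Cholesky factorization writes it as a sum of positive semidefinite matrices supported on the planes $\Pi_k$.

Since $S$ vanishes on the instance, this Gram matrix is $\sum_k\omega'_kn_kn_k^T$, with $\omega'_k=0$ whenever $e_k>0$. Thus $\omega'_0=\omega'_N=0$, and $\omega'_{N-1}=0$ if $m<N-1$.

For $2\le k<N$ with $k\ne m+1$, we have $\rho_k>0$, hence $\Phi_{k,k-2}=0$. By (5.2), $\omega'_{k-1}$ and $\omega'_k$ then vanish together. So $\omega'_k>0$ exactly for $1\le k\le m$. Finally, $n_1,\dots,n_m$ are independent, because $n_k\in\Pi_k$ is not a multiple of $v_{k-1}$. The rank is $m$. □

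### 5.3 Algebraic degree

We now prove Theorem 4.4. After rescaling, the system $(E_m)$ becomes additive modulo 2, so its solutions form a vector space over $\mathbb F_2$. The use of inertia groups to compute Galois groups in positive characteristic is classical; see [Abh92].

#### Reduction modulo 2

Introduce an indeterminate $p_0$, and put $p_k=p_0\pi_k$ and $t=T_m/2$. Since $m<N$, the quantities $p_0,\dots,p_m,t$ are algebraically independent. We work over $\mathbb K=\overline{\mathbb Q}(p_0,\dots,p_m,t)$. Adding or removing unused indeterminates, or extending the constants to $\mathbb C$, changes neither the degree nor the Galois group.

Use the unknowns $w=1/(2p_0^2\tau)$ and $\eta_k=\rho_k/(4p_0^2\tau)$, with $\eta_1=\eta_{m+1}=0$. Then $(E_m)$ becomes
$$\mathsf B_k^2=\big(1+4p_k(p_{k-2}\eta_k+p_{k-1}\eta_{k+1})\big)\,\mathsf C_k,\qquad k=1,\dots,m, \tag{5.6}$$
where $\mathsf B_k$ and $\mathsf C_k$ are the linear forms
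$$\begin{aligned}\mathsf B_k&=p_kw+(p_k+p_{k-2})\eta_k+\big(p_k+(1+h_{k+1})p_{k-1}\big)\eta_{k+1},\\ \mathsf C_k&=(t+h_{k+1}+\dots+h_m)w+\eta_k+(1+h_{k+1})\eta_{k+1}.\end{aligned}$$

Give $\mathbb K$ the Gauss extension of a 2-adic valuation of $\overline{\mathbb Q}$. Its residue field is $\Bbbk=\mathbb F(p_0,\dots,p_m,t)$, where $\mathbb F=\overline{\mathbb F}_2$. In $\Bbbk$ write
$$a_k=p_k/p_{k-1}=1+h_k,\qquad t_k=\sum_{k<i\le m}(1+a_i).$$
The system reduces to the additive equations
$$\mathsf B_k^2=\mathsf C_k,\qquad k=1,\dots,m. \tag{5.7}$$

The reduced forms $\mathsf C_k$ are linearly independent. In a relation among them, the $\eta$-coefficients force weights proportional to $p_k$, and $\sum_{k\ge1}(t+t_k)p_k\ne0$.

The same holds for the $\mathsf B_k$. Here the weights must be proportional to
$$c_1=1,\qquad c_k=c_{k-1}\,\frac{p_{k-1}+a_kp_{k-2}}{p_k+p_{k-2}} .$$
Only $c_m$ has a pole along $p_m=p_{m-2}$, so
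$$\sum_kp_kc_k\ne0,\qquad \sum_kc_k\ne0. \tag{5.8}$$

Consequently (5.7) has no solution at infinity and an invertible Jacobian. By Bézout's theorem, its solutions form an $\mathbb F_2$-space $V$ with $2^m$ elements, all separable over $\Bbbk$.

An $\mathbb F_2$-basis of $V$ is also a basis of $\overline\Bbbk^{\,m}$. To see this, take a shortest linear relation among its elements, with one coefficient equal to 1. By (5.7) and the independence of the $\mathsf C_k$, squaring the coefficients gives another relation. Subtracting shows that all coefficients lie in $\mathbb F_2$, which is impossible.

So each element of the dual space $V^*$ is the restriction of a unique form $\sum_k\gamma_k\mathsf B_k$, with $\gamma$ separable over $\Bbbk$. Such a form takes values in $\mathbb F_2$ on $V$ exactly when $\sum_k\gamma_k^2\mathsf C_k=\sum_k\gamma_k\mathsf B_k$. Comparing coefficients, $V^*$ is the solution set of
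$$\gamma_k^2+a_k\gamma_{k-1}^2=(p_k+p_{k-2})\gamma_k+(p_{k-1}+a_kp_{k-2})\gamma_{k-1},\qquad 2\le k\le m, \tag{$D_k$}$$
together with
$$t\,\Sigma^2=\psi,\qquad\text{where }\ \Sigma=\sum_k\gamma_k,\quad \psi=\sum_k(p_k\gamma_k+t_k\gamma_k^2). \tag{5.9}$$
Let $H\le\mathrm{GL}(V^*)$ be the image of the Galois group of $\Bbbk$. The next three lemmas determine $H$.

#### The group in characteristic 2

**Lemma 5.3.** *The equations $(D_2),\dots,(D_m)$ and $\Sigma=\psi=0$ force $\gamma=0$.*

*Proof.* Let $\Bbbk_j$ be the algebraic closure of $\mathbb F(p_1,\dots,p_j)$. The $m$ equations $(D_3),\dots,(D_m)$, $\Sigma^2=0$, $\psi=0$ do not involve $p_0$.

Their quadratic parts have no nontrivial common zero. Up to scaling, such a zero would have $\gamma_k^2=p_k$ for $k\ge2$ and would satisfy $\sum_{k\ge2}p_k(t_1+t_k)=0$. But this sum has degree exactly two in $p_m$. So the $m$ equations have finitely many solutions, and $\gamma\in\Bbbk_m^m$.

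Since $p_0$ is transcendental over $\Bbbk_m$, equation $(D_2)$ splits into
$$\gamma_2=a_2\gamma_1,\qquad a_2(1+a_2)\gamma_1^2+(p_1+a_2p_2)\gamma_1=0 .$$
If $m=2$, then $\Sigma=0$ already gives $\gamma=0$.

Let $m\ge3$. We have $\gamma_1,\gamma_2\in\Bbbk_2$, and then $\gamma_k\in\Bbbk_k$ by $(D_k)$. Because $\Sigma=0$, even $\gamma_m$ lies in $\Bbbk_{m-1}$. We may therefore compare coefficients of the transcendental element $a_m$ in $\psi=0$ and in $(D_m)$:
$$\gamma_m^2=p_{m-1}\gamma_m,\qquad \gamma_m^2+p_{m-2}\gamma_m=p_{m-1}\gamma_{m-1},\qquad \gamma_{m-1}^2+p_{m-2}\gamma_{m-1}=p_{m-1}\gamma_m .$$
If $\gamma_m=p_{m-1}$, the second equation gives $\gamma_{m-1}=p_{m-1}+p_{m-2}$, and the third gives $p_{m-1}p_{m-2}=0$. Hence $\gamma_m=0$.

If $\gamma_k=0$ for some $k\ge3$, the part of $(D_k)$ free of $a_k$ gives $\gamma_{k-1}=0$. So $\gamma_2=0$, and finally $\gamma_1=0$. □

**Lemma 5.4.** *The group $H$ is transitive on $V^*\setminus\{0\}$.*

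*Proof.* Let $\gamma\in V^*$ be nonzero. By Lemma 5.3 and (5.9), $\Sigma\ne0$ and $t=\psi/\Sigma^2$. Write $(D_k)$ as
$$a_k\big(\gamma_{k-1}^2+p_{k-2}\gamma_{k-1}+p_{k-1}\gamma_k\big)=\gamma_k^2+p_{k-2}\gamma_k+p_{k-1}\gamma_{k-1}.$$
Suppose that the bracket vanishes. Then both sides vanish, so $\gamma_{k-1}$ and $\gamma_k$ are algebraic over $\mathbb F(p_0,\dots,p_m)$. By the other equations, all the $\gamma_j$ and $t$ are algebraic over this field as well, which is false.

Therefore $p_2,\dots,p_m,t$ are rational functions of $p_0,p_1,\gamma_1,\dots,\gamma_m$, given by the same formulas for every nonzero $\gamma$. These $m+2$ elements generate $\Bbbk(\gamma)$, which has transcendence degree $m+2$ over $\mathbb F$. So they are algebraically independent.

For any other nonzero $\gamma'\in V^*$, the substitution $\gamma\mapsto\gamma'$ thus defines an isomorphism $\Bbbk(\gamma)\to\Bbbk(\gamma')$ that fixes $\Bbbk$. □

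**Lemma 5.5.** *We have $H=\mathrm{GL}(V^*)$.*

*Proof.* Let $\Bbbk'$ be the algebraic closure of $\mathbb F(p_0,\dots,p_m)$. Embed $\Bbbk$ in $\Bbbk'((1/t))$, with an absolute value such that $|t|>1$. The Galois group of this field acts on $V^*$ through a subgroup $H_0\le H$, and it acts trivially on the residue field $\Bbbk'$.

Every $\gamma\in V^*$ is integral. Otherwise, divide $\gamma$ by its largest coordinate and reduce. Equations $(D_k)$ and (5.9) give a nonzero vector with $\gamma_k^2=a_k\gamma_{k-1}^2$ and $\sum\gamma_k^2=0$. This contradicts $p_1+\dots+p_m\neq0$.

Reduction is thus an additive, $H_0$-invariant map $V^*\to\Bbbk'^{\,m}$. Let $Z$ be its kernel.

*The group $H_0$ moves every $\gamma\notin Z$.* The reduction of $\gamma$ is nonzero and satisfies all $(D_k)$ and $\Sigma=0$. By Lemma 5.3, $|\psi(\gamma)|=1$, so $|\Sigma(\gamma)|=|t|^{-1/2}$. Hence the separable point $\gamma$ is not defined over $\Bbbk'((1/t))$.

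*The kernel $Z$ has at most two elements.* For nonzero $\gamma\in Z$, the quadratic terms in $(D_k)$ are of smaller order. So $\gamma_1\neq0$, and $\gamma_k/\gamma_1$ reduces to $c_k$. By (5.9), $t\gamma_1$ reduces to $\sum p_kc_k/(\sum c_k)^2$, which is nonzero by (5.8). This cannot hold for two distinct nonzero elements and also for their sum.

Since $m\ge2$ and $H_0$ preserves each coset of $Z$, these two facts give $Z=\{0,\gamma^0\}$ with $\gamma^0\neq0$. Each element of $H_0$ has the form $\gamma\mapsto\gamma+\chi(\gamma)\gamma^0$, where $\chi$ is a linear functional with $\chi(\gamma^0)=0$. The functionals that occur form a vector space whose common kernel is $Z$. So every functional vanishing at $\gamma^0$ occurs.

Thus $H$ contains all transvections with centre $\gamma^0$. By Lemma 5.4 it contains all transvections, and these generate $\mathrm{GL}_m(\mathbb F_2)$. □

#### Back to characteristic 0

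*Proof of Theorem 4.4.* Work over the completion of $\mathbb K$. Every solution of (5.6) is integral. Indeed, if its norm were $M>1$, some left-hand side would have absolute value $M^2$, while every right-hand side would be smaller.

The Jacobian is invertible in the residue field. By Hensel's lemma, reduction is a Galois-equivariant bijection from the solutions of (5.6) onto $V$. Every automorphism of the separable closure of $\Bbbk$ over $\Bbbk$ lifts. So, by Lemma 5.5, the Galois group of (5.6) over $\mathbb K$ contains $\mathrm{GL}(V)$ in its action on the $2^m-1$ nonzero solutions.

The kernel of $w$ on $V$ is an invariant subspace. It is not all of $V$, because $V$ spans $\overline\Bbbk^{\,m}$. Hence it is zero. The nonzero solutions of (5.6) therefore have $2^m-1$ distinct, nonzero and conjugate values of $w$. One of these values is $1/(2p_0^2b_m)$, which proves the theorem. □

## 6 Conclusion

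### 6.1 Research outcomes

**Worst-case bounds.** Near $h^*$, and for $m$ in the range of Theorem 4.2, the regime of $m$ big steps followed by small ones is described exactly by the system $(E_m)$. Its worst cases have dimension $m$.

**Closed forms.** These bounds have degree $2^m-1$. For $N\ge4$, no procedure that fits rational or radical expressions to numerical data can recover the whole function $\tau_N$.

### 6.2 Further research

We have not quantified the neighbourhood $U$ or the constant $C$, and we do not determine $\tau_N$ on all of $[0,2]^N$. Some restriction on $m$ appears necessary: a numerical evaluation, used in no proof, indicates that (3.6) fails at $h^*$ for $(N,m)=(13,12)$.

Two further questions remain open. The first is whether the Galois group of $b_m$ is always the full symmetric group. The second is how many analytic regimes $\tau_N$ has, since our results constrain their form and do not count them.
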